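# Cuts on Inverse Roles: A Depth–Size Trade-off for the Description Logic SHI

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an explicit family of unsatisfiable concepts $\Phi_n$, of length polynomial in $n$, on which the power of arbitrary cuts in $\mathcal{SHI}$ can be determined. Up to polynomial factors, the smallest refutation of $\Phi_n$ whose concepts have depth at most $d$ contains $2^{\Theta(n/d)}$ distinct quantified concepts. This holds for the empty TBox and every RBox that does not make the single role of $\Phi_n$ both symmetric and transitive. On this family, cuts of bounded depth improve on Nguyen's cut-free tableaux at most polynomially, while deep cuts on inverse roles give refutations of polynomial size. The same trade-off holds for extended Frege proofs of limited modal depth in basic tense logic and in KB.

**Keywords:** description logics, tableaux, cut rule, inverse roles, proof complexity.

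## 1 Introduction

Description logics (DLs) are the formalisms behind most ontology languages, and reasoners for them are commonly based on tableaux. When the input is unsatisfiable, a tableau reasoner has to construct a refutation. The size of the smallest refutation therefore limits what any search strategy can achieve.

We study this size for $\mathcal{SHI}$, the DL with transitive roles, role hierarchies and inverse roles. The ExpTime tableau procedures of Goré and Nguyen [6] and of Nguyen and Szałas [13] handle inverse roles by analytic cuts. Nguyen [12] showed that the same complexity can be reached without cuts. How much could be gained by putting cuts back, on arbitrary concepts?

Without inverse roles there is a well-known limit. Hrubeš [8] proved exponential lower bounds for Hilbert-style proofs in the modal logics K, K4, S4 and GL, using formulas about cliques and colourings. Jeřábek [9] extended them to transitive logics of unbounded branching. Later work treats bounded branching [10], modal resolution [14] and linear logics [1].

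Inverse roles break this method. Jeřábek [9] showed that formulas of Hrubeš's kind have short proofs with the substitution rule, and that extended Frege simulates this rule in every extension of the symmetric logic KB. The simulation uses deeply nested modalities. We know of no earlier lower bound that dispenses with a TBox and admits arbitrary cuts on inverse roles, even cuts of constant depth.

In this paper we show that the gain is governed by the depth of the cuts. We construct $\mathcal{ALC}$ concepts $\Phi_n$ with one role $r$ and no nested quantifiers. Let $\sigma_d$ be the least number of distinct quantified concepts in a refutation of $\Phi_n$ of depth at most $d$. Unless the RBox makes $r$ both symmetric and transitive,
$$\tfrac15\,2^{n/(24d+12)}\;<\;\sigma_d\;\le\;2^{2n/d}\,n^{O(1)} .$$
The lower bound makes no charge for propositional reasoning, and it remains exponential when $d$ is as large as $\sqrt n$. The upper bound needs only $r$ and $r^-$. For comparison, the procedure of [12] can refute $\Phi_n$ with $2^{2n}n^{O(1)}$ nodes.

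The lower bound is the main contribution. Our concepts are Hrubeš's formulas restricted to inputs of bounded independence, a device from monotone circuit complexity (see [7]). We use the monotone switching argument of Berg and Ulfberg [3] and Jukna [11], and the passage to well-spread subsets familiar from [2,5]. The new step is a construction of truth values for concepts that alternate between $r$ and $r^-$, which loses only a factor linear in the size of the refutation at each level of nesting. The upper bound is a blockwise version of the idea behind Jeřábek's simulation.

Section 2 fixes notation. Section 3 presents the calculus, the concepts $\Phi_n$ and the results. Section 4 contains the proofs, and Section 5 concludes.

## 2 Notation and Semantics of SHI

A *role* is a role name or its inverse, and $(R^-)^-=R$. An *RBox* $\mathcal R$ is a finite set of axioms $R\sqsubseteq S$ and $R\circ R\sqsubseteq R$. Let $\sqsubseteq_{\mathcal R}$ be the least preorder on roles that contains the inclusions of $\mathcal R$ and is preserved by inverting both sides. Let $\equiv$ be the associated equivalence. A role $S$ is *transitive* if $\mathcal R$ contains the transitivity axiom for $S$ or for $S^-$.

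We fix a role name $r$. It is *symmetric* if $r\equiv r^-$. We call $\mathcal R$ *degenerate* if $r$ is symmetric and equivalent to a transitive role.

*Concepts* are built from concept names, $\top$ and $\bot$ by $\neg$, $\sqcap$, $\sqcup$ and $\exists R$. We abbreviate $\neg\exists R.\neg C$ by $\forall R.C$ and $\neg C\sqcup D$ by $C\to D$. We write $\bigwedge$ and $\bigvee$ for iterated $\sqcap$ and $\sqcup$. A *quantified concept* is one of the form $\exists R.C$.

An interpretation assigns subsets of its domain to concept names and binary relations to role names. The role $R^-$ denotes the converse of $R$, the connectives denote set operations, and $\exists R.C$ denotes the set of elements with an $R$-successor in $C$. A concept is *satisfiable w.r.t.* $\mathcal R$ if it is non-empty in some interpretation obeying $\mathcal R$. Equivalently, the knowledge base $(\mathcal R,\emptyset,\{a\!:\!C\})$ is satisfiable. TBoxes are empty throughout.

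The *depth* of a concept is the largest number of quantifiers on a branch of its syntax tree, with the following discount. If $r$ is not symmetric, a run of consecutive quantifiers over $r$ counts as one, and so does a run of consecutive quantifiers over $r^-$. The discount only strengthens the lower bound, and the upper bounds do not use it.

## 3 A Calculus with Cuts for SHI

A *derivation* is a sequence of concepts, called *lines*, each obtained from earlier lines by a rule of Table 1. A line asserts that its concept holds everywhere. A *refutation* of $C$ is a derivation ending in $\neg C$.

| Rule | Premises | Conclusion | Condition |
|---|---|---|---|
| (P) | $C_1,\dots,C_k$, with $k\ge0$ | $C$ | $C$ follows propositionally, with quantified concepts read as atoms |
| (N) | $\neg C$ | $\neg\exists R.C$ | |
| (D) | $C\to D_1\sqcup D_2$ | $\exists R.C\to\exists R.D_1\sqcup\exists R.D_2$ | |
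| (I) | $\neg(C\sqcap\exists R.D)$ | $\neg(D\sqcap\exists R^-.C)$ | |
| (H) | none | $\exists R.C\to\exists S.C$ | $R\sqsubseteq_{\mathcal R}S$ |
| (T) | none | $\exists R.\exists S.C\to\exists S.C$ | $R\sqsubseteq_{\mathcal R}S$ and $S$ is transitive |

**Table 1.** The rules, a form of the usual axiomatization of tense logic with inclusions and transitivity.

The *depth* of a derivation is the largest depth of its lines. Its *size* is the number of distinct quantified concepts that occur in it, as lines or as subconcepts. Repeated occurrences and Boolean structure cost nothing.

Rules (P), (D) and (I) give the following derived rules. Each adds a constant number of quantified concepts.

- **(R1)** From $C\to\forall R.D_1$, $C\to\forall R.D_2$ and $D_1\sqcap D_2\to D$, infer $C\to\forall R.D$.
- **(R2)** Infer $C\to\forall R.\exists R^-.C$.
- **(R3)** From $\neg(C\sqcap D)$, infer $\neg(\exists R.C\sqcap\forall R.D)$.

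The calculus covers the inferences of [12]. A closed node with label $\Gamma$ corresponds to the line $\neg\bigwedge\Gamma$. The Boolean rules, arbitrary cuts, and the reuse of a closed label or of a closed subset of a label are instances of (P). The hierarchy rule corresponds to (H).

For the remaining rules, let $\mathrm{Trans}(\Gamma,R)$ consist of all $D$ with $\forall R.D\in\Gamma$, together with all $\forall S.D\in\Gamma$ such that $R\sqsubseteq_{\mathcal R}S$ and $S$ is transitive. Adding one conjunct at a time, we derive
$$\textstyle\bigwedge\Gamma\to\forall R.\bigwedge\mathrm{Trans}(\Gamma,R)\tag{1}$$
with $O(|\Gamma|+1)$ new quantified concepts. If $\exists R.C\in\Gamma$ and $\Delta=\{C\}\cup\mathrm{Trans}(\Gamma,R)$, this gives $\bigwedge\Gamma\to\exists R.\bigwedge\Delta$. Together with (N), it simulates the transitional rule.

Now suppose that expanding $\Delta$ has produced $\bigwedge\Delta\to\bigvee_i\bigwedge\Delta_i$, and put $D=\bigvee_i\bigwedge\mathrm{Trans}(\Delta_i,R^-)$. Then (1) and (R1) give $\bigwedge\Delta\to\forall R^-.D$, and (I) gives $\bigwedge\Gamma\to D$. This is the case distinction made by the converse rule of [12]. In each simulation the cost is linear in the labels involved, and the depth exceeds theirs by at most one.

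**Example 3.1.** A cut on an inverse role can pass a bit to the successors of an element. Let $G=\exists r^-.(C\sqcap A)$ and $M=C\sqcap(A\sqcup\forall r.\neg G)$. We can derive $M\sqcap A\to\forall r.G$ and $M\sqcap\neg A\to\forall r.\neg G$. So the successors of an element of $M$ can read its value of $A$ from $G$.

Moreover, to refute $C$ it suffices to refute $M$. From $\neg M$ we get $\neg(C\sqcap A)$, then $\neg G$ and $\forall r.\neg G$ by (N), and hence $\neg C$. The price is two more levels of nesting. ◁

We now define the hard concepts. For an integer $t\ge2$, let $m=2^b$ be the least power of two with $m\ge25t^4$, and let $n=6tb$. Let $\mathbb F$ be the field with $m^3$ elements, with a fixed basis over $\mathbb F_2$.

A string $z\in\{0,1\}^n$ encodes a polynomial over $\mathbb F$ of degree less than $2t$. Let $h_z(u)\in\{0,1\}^b$ consist of the first $b$ coordinates of its value at $u$. For fixed $u$, this is $\mathbb F_2$-linear in $z$. For uniformly random $z$, the values of $h_z$ at any $2t$ distinct arguments are independent and uniform, by polynomial interpolation.

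Fix distinct $u_0,\dots,u_m\in\mathbb F$. Fix also distinct *vertices* $v_{i,c}\in\mathbb F$, for $0\le i\le m$ and $c\in\{0,1\}^b$. A *pair* is a set of two vertices. Let $X$ and $Y$ be disjoint copies of $\{0,1\}^n$, called the two *sides*.

- The *clique* of $x\in X$ is $\{v_{i,h_x(u_i)}\mid 0\le i\le m\}$. Let $E(x)$ be the set of pairs contained in it.
- For $y\in Y$, let $E(y)$ be the set of pairs $\{v,v'\}$ with $h_y(v)=h_y(v')$.

A clique has $m+1$ vertices and $h_y$ takes at most $m$ values. Hence
$$E(x)\cap E(y)\ne\emptyset\qquad\text{for all }x\in X,\ y\in Y.\tag{2}$$

Take concept names $A_1,\dots,A_n$ for the bits of a string. For each pair $e$, let $\alpha_e$, $\alpha'_e$ and $\beta'_e$ be Boolean concepts over these names that express $e\in E(x)$, $e\notin E(x)$ and $e\notin E(y)$, respectively.

We write these concepts in negation normal form and with *exclusive* disjunctions, that is, with no two disjuncts true together. Polynomial length suffices. Each of the conditions $e\in E(x)$ and $e\in E(y)$ is a system of at most $2b$ affine equations over $\mathbb F_2$. An equation is written in length $O(n^2)$ by halving its set of variables and distinguishing the parity of one half. The failure of a system is written by distinguishing the first equation that fails.

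Put $\Theta=\bigwedge_i(A_i\sqcup\neg A_i)$ and
$$\Phi_n\;=\;\Theta\;\sqcap\;\exists r.\Theta\;\sqcap\;\bigwedge_e\big(\alpha'_e\sqcup(\alpha_e\sqcap\forall r.\beta'_e)\big).$$
This concept has length $n^{O(1)}$. It is unsatisfiable: if an element of $\Phi_n$ carried $x$ and one of its $r$-successors carried $y$, then $E(x)$ and $E(y)$ would be disjoint.

**Theorem 3.2.** *Let $\mathcal R$ be an RBox and let $d\ge1$.*

1. *If $\mathcal R$ is not degenerate, every refutation of $\Phi_n$ of depth at most $d$ has size greater than $\frac15\,2^{n/(24d+12)}$.*
2. *$\Phi_n$ has a refutation with at most $d$ nested quantifiers and size at most $2^{2n/d}n^{O(1)}$, which uses no role axioms and only the roles $r$ and $r^-$. If equal subconcepts are shared and the steps (P) are expanded into propositional extended Frege derivations, its total length is $2^{O(n/d)}n^{O(1)}$.*
3. *If $\mathcal R$ is degenerate, $\Phi_n$ has a refutation of depth 2 and size $n^{O(1)}$.*

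Thus, for non-degenerate $\mathcal R$, refutations of polynomial size exist exactly when $d=\Omega(n/\log n)$.

**Proposition 3.3.** *With a suitable choice of principal formulas, the procedure of [12] refutes $(\emptyset,\emptyset,\{a\!:\!\Phi_n\})$ using $2^{2n}n^{O(1)}$ nodes.*

For each fixed $d$, this number is polynomial in the lower bound of Theorem 3.2.

We can also read $\exists r$ and $\exists r^-$ as the future and past diamonds of tense logic. As in [10], a Frege system for a logic is a finite set of schematic rules that generates its global consequence relation. The modal depth of an extended Frege proof is measured after unfolding its extension variables.

**Corollary 3.4.** *Fix a Frege system for $\mathrm K_t$, $\mathrm{K4}_t$ or $\mathrm{KB}$. For all $d$ above some constant, the shortest extended Frege proof of $\neg\Phi_n$ of modal depth at most $d$ has length at least $2^{\Omega(n/d)}$ and at most $2^{O(n/d)}n^{O(1)}$.*

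## 4 Proofs of the Lower and Upper Bounds

### 4.1 The Lower Bound

Given a small derivation, we assign truth values on $X\cup Y$ to its subconcepts. On a large subset of $X\cup Y$ all lines will be true, while $\Phi_n$ will be true at the points from $X$.

By (2), no $y$ can really be a successor of an $x$ satisfying $\Phi_n$. The witnesses for quantified concepts will instead be sets of points, chosen so that no small part of $E(x)$ excludes all their members.

Put $w=t^2$, so that $w\le\sqrt m/5$. Let $\mu$ be the uniform probability measure on each side. The letter $K$ always denotes a subset of a single side $Z$. For non-empty $K$ define
$$\mathrm{core}(K)=\bigcap_{z\in K}E(z),\qquad \langle K\rangle=\{z\in Z\mid \mathrm{core}(K)\subseteq E(z)\},\qquad K[e]=\{z\in K\mid e\in E(z)\}.$$

**Lemma 4.1.** *If $\mu(\langle K\rangle)>m^{-t}$, then $|\mathrm{core}(K)|\le w$, and $\mu(\langle K\rangle[e])\le\mu(\langle K\rangle)/m$ for every pair $e\notin\mathrm{core}(K)$.*

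*Proof.* Suppose $K\subseteq X$, and let $W$ be the union of the pairs in $\mathrm{core}(K)$. Then $\langle K\rangle$ consists of the points whose clique contains $W$. The vertices of $W$ have distinct first indices, so independence gives $|W|<t$. The core is the set of all pairs inside $W$. A pair outside the core therefore has a vertex outside $W$. Given that the clique contains $W$, it contains this vertex with probability $0$ or $1/m$.

Suppose $K\subseteq Y$. The core is the edge set of a disjoint union of complete graphs. Let $F$ be a spanning forest of it, so that $\langle K\rangle=\{y\mid F\subseteq E(y)\}$. A forest with $j\le t$ edges touches at most $2t$ vertices, so it is contained in $E(y)$ with probability $m^{-j}$. Hence $|F|<t$, and the core has at most $t|F|/2\le w$ pairs. If $e$ is outside the core, then $F\cup\{e\}$ is a forest with at most $t$ edges, which gives the second assertion. ◁

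Call a non-empty set $K$ *spread* if $\mu(K[e])\le\mu(K)/\sqrt m$ for all $e\notin\mathrm{core}(K)$. Define the *weight* of $K$ by
$$\varphi(K)=\frac{\mu(K)}{\sqrt{\mu(\langle K\rangle)}},\qquad\varphi(\emptyset)=0 .$$
We have $K\subseteq\langle K\rangle$, and $\langle K'\rangle\subseteq\langle K\rangle$ whenever $\emptyset\neq K'\subseteq K$. Therefore, for non-empty $K$,
$$\varphi(K)^2\le\mu(K)\le\mu(\langle K\rangle),\qquad\quad \frac{\mu(K')}{\mu(K)}\le\frac{\varphi(K')}{\varphi(K)}\quad\text{for }K'\subseteq K.\tag{3}$$

**Lemma 4.2.** *If $\varphi(K)>m^{-t/2}$, then $K$ has a spread subset of weight at least $\varphi(K)$.*

*Proof.* Let $K'$ have maximum weight among the subsets of $K$. By (3), Lemma 4.1 applies to $K'$. Let $e\notin\mathrm{core}(K')$ with $K'[e]\neq\emptyset$. Then $\langle K'[e]\rangle\subseteq\langle K'\rangle[e]$, and the latter set has measure at most $\mu(\langle K'\rangle)/m$. Hence
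$$\varphi(K')\;\ge\;\varphi(K'[e])\;\ge\;\sqrt m\;\frac{\mu(K'[e])}{\mu(K')}\;\varphi(K').$$
So $K'$ is spread. ◁

The next lemma is applied once for each level of nesting. It supplies witnesses for the new level while removing only a small fraction of every earlier witness.

**Lemma 4.3 (Covering).** *Let $\Omega,D_1,\dots,D_k\subseteq X\cup Y$ and $\gamma>m^{-t/2}$. There is $\Omega'\subseteq\Omega$ such that:*

1. *for each $i$, every point of $D_i\cap\Omega'$ lies in a spread subset of $D_i\cap\Omega'$ of weight at least $\gamma$;*
2. *for every non-empty $K$, the fraction of $K$ that lies in $\Omega\setminus\Omega'$ is at most $k\gamma/\varphi(K)$.*

*Proof.* Start with $\Omega'=\Omega$ and empty sets $L_1,\dots,L_k$. While some point violates assertion 1 for some $i$, choose one such point and index, and move the point from $\Omega'$ to $L_i$. The process terminates, and then assertion 1 holds.

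Every subset of $L_i$ within one side has weight less than $\gamma$. Otherwise, by Lemma 4.2, $L_i$ contains a spread set $K'$ of weight at least $\gamma$. Consider the first point of $K'$ that was moved. Just before the move, $K'$ was contained in $D_i\cap\Omega'$. So this point did not violate assertion 1 for $i$ and could not have been put into $L_i$.

By (3), the fraction of $K$ in $L_i$ is at most $\varphi(K\cap L_i)/\varphi(K)<\gamma/\varphi(K)$. Summing over $i$ gives assertion 2. ◁

Let $\mathcal P$ be a family of sets of pairs. A set *hits* $\mathcal P$ if it intersects every member of $\mathcal P$. A point $z$ is *exceptional for* $\mathcal P$ if $E(z)$ hits $\mathcal P$ but no subset of $E(z)$ of size at most $w$ does. The following is the switching argument of [3,11] in the form we need.

**Lemma 4.4.** *If all members of $\mathcal P$ have size at most $w$, then on each side $Z$ the points exceptional for $\mathcal P$ have measure at most $(w/m)^t$.*

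*Proof.* We build a tree with root $Z$ whose nodes are non-empty sets $K$ with $K=\langle K\rangle$. If $\mu(K)\le m^{-t}$, then $K$ is a *small leaf*. Otherwise, if $\mathrm{core}(K)$ hits $\mathcal P$, then $K$ is a *good leaf*. In the remaining case, choose $P\in\mathcal P$ disjoint from $\mathrm{core}(K)$, and take as children the non-empty sets $K[e]$ with $e\in P$.

By Lemma 4.1, the measure drops by a factor of at least $m$ at each step. The tree therefore has height at most $t$ and at most $w^t$ small leaves. Their total measure is at most $(w/m)^t$.

If $E(z)$ hits $\mathcal P$, then $z$ can be followed from the root to a small or good leaf containing it. In the second case, the core of the leaf is a subset of $E(z)$ that hits $\mathcal P$, and it has size at most $w$ by Lemma 4.1. So every exceptional point lies in a small leaf. ◁

For the rest of this subsection, $\mathcal R$ is not degenerate. Suppose that $\Phi_n$ has a refutation of depth at most $d$ whose size $\sigma$ satisfies
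$$(5\sigma)^{2d+1}\le m^{t/2}.\tag{4}$$
Since $m^{t/2}=2^{n/12}$, deriving a contradiction will prove Theorem 3.2(1).

**Roles.** We divide the roles into three kinds and assign to each role $R$ a set $\mathrm{src}(R)\subseteq X\cup Y$.

- $R$ is *crossing* if $R\equiv r$ or $R\equiv r^-$. Then $\mathrm{src}(R)$ is $X$ if only the first holds, $Y$ if only the second holds, and $X\cup Y$ if both hold.
- $R$ is *empty* if it is a subrole of $r$ or of $r^-$ and is not crossing. Then $\mathrm{src}(R)=\emptyset$.
- Every other role is *universal*, with $\mathrm{src}(R)=X\cup Y$.

Inversion preserves the kind of a role. For crossing $R$, a side lies in $\mathrm{src}(R)$ exactly when the other side lies in $\mathrm{src}(R^-)$. The roles $r$ and $r^-$ are either equivalent or incomparable, and $\mathcal R$ is not degenerate. This gives two facts.

- **(F1)** If $R\sqsubseteq_{\mathcal R}S$, then $R$ is empty, or $S$ is universal, or $R$ and $S$ are equivalent crossing roles.
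- **(F2)** If $S$ is crossing and transitive, then $\mathrm{src}(S)$ is a single side.

**Truth values.** We define $[C]\subseteq X\cup Y$ for every subconcept $C$ of the refutation. The set $[A_i]$ consists of the points whose $i$-th bit is 1. Other concept names get $\emptyset$, and the Boolean connectives are evaluated pointwise.

Quantified concepts of depth $j$ are treated at stage $j$, for $j=1,\dots,d$. We always have $[\exists R.C]\subseteq\mathrm{src}(R)$. Put $\Omega_0=X\cup Y$ and $\gamma_j=(5\sigma)^{-j}$. By (4), $\gamma_j>m^{-t/2}$ for $j\le d$.

At stage $j$, for each $Q=\exists R.C$ of depth $j$, let
$$D_Q=[C]\cap\mathrm{src}(R^-).$$
This set is already determined. Indeed, a maximal quantified subconcept of $C$ has depth less than $j$ unless the discount applies. If it applies, the subconcept has the same role $R\in\{r,r^-\}$ and $r$ is not symmetric, so the subconcept is false throughout $\mathrm{src}(R^-)$.

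Apply Lemma 4.3 to $\Omega_{j-1}$, the sets $D_Q$ and $\gamma_j$, and call the result $\Omega_j$. The *cells of $Q$* are the spread subsets of $D_Q\cap\Omega_j$ of weight at least $\gamma_j$. They cover $D_Q\cap\Omega_j$. By (3) and Lemma 4.1, their cores have size at most $w$. Define $[Q]$ as follows.

- If $R$ is empty, then $[Q]=\emptyset$.
- If $R$ is universal, then $[Q]=X\cup Y$ when $Q$ has a cell, and $[Q]=\emptyset$ otherwise.
- If $R$ is crossing, then $[Q]$ consists of those $z\in\mathrm{src}(R)$ for which $Q$ has a cell $K$ on the other side with $\mathrm{core}(K)\cap E(z)=\emptyset$.

**The final domain.** After stage $d$, consider each $Q=\exists R.C$ with $R$ crossing and each side $Z\subseteq\mathrm{src}(R)$. Let $Z'$ be the other side. We discard two sets of points.

First, let $\mathcal P$ be the family of cores of the cells of $Q$ in $Z'$, and discard the points of $Z$ that are exceptional for $\mathcal P$. If $z\in Z\setminus[Q]$, then $E(z)$ hits $\mathcal P$. So for each such $z$ that is not exceptional, we can fix a set $P_z\subseteq E(z)$ of size at most $w$ that hits $\mathcal P$. Since the cells cover $D_Q\cap\Omega_d$,
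$$P_z\cap E(z')\neq\emptyset\qquad\text{for all }z'\in[C]\cap Z'\cap\Omega_d.\tag{5}$$

Second, discard the points of $Z'$ that are exceptional for the family of all these sets $P_z$.

Let $\Omega$ consist of the points of $\Omega_d$ that are never discarded.

**Lemma 4.5.** *Let $K$ be a cell or a whole side. If $P$ is a set of at most $2w$ pairs disjoint from $\mathrm{core}(K)$, then some $z\in K\cap\Omega$ has $E(z)\cap P=\emptyset$.*

*Proof.* A whole side has weight $1=\gamma_0$ and is spread by Lemma 4.1, so we treat it as a cell of stage 0. Let $K$ belong to stage $j$. Then $K\subseteq\Omega_j$. By Lemma 4.3, the fraction of $K$ removed at later stages is at most
$$\sum_{i>j}\frac{\sigma\gamma_i}{\gamma_j}\le\frac{\sigma}{5\sigma-1}\le\frac14 .$$

By Lemma 4.4, the discarded points have measure at most $2\sigma(w/m)^t\le\frac25\sigma m^{-t/2}$ on each side. By (3), $\mu(K)\ge(5\sigma)^{-2d}$. So by (4), the discarded points form at most a fraction $\frac2{25}$ of $K$.

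Since $K$ is spread, the points $z\in K$ with $E(z)\cap P\ne\emptyset$ form at most a fraction $2w/\sqrt m\le\frac25$. The three fractions sum to less than 1. ◁

For $z\in\Omega$, let $\tau(z,C)$ be the least size of a set $P\subseteq E(z)$ that intersects $E(z')$ for every $z'\in[C]\cap\Omega$ on the other side. Such a set exists by (2). Note that $\tau(z,C)=0$ exactly when there is no such $z'$.

**Lemma 4.6.** *Let $Q=\exists R.C$ occur in the refutation. If $R$ is universal, then $[Q]$ is $X\cup Y$ when $[C]\cap\Omega\neq\emptyset$, and is empty otherwise. If $R$ is crossing, $Z\subseteq\mathrm{src}(R)$ is a side and $Z'$ is the other side, then:*

- *(a) $\tau(z,C)>2w$ for all $z\in Z\cap\Omega\cap[Q]$;*
- *(b) $\tau(z,C)\le w$ for all $z\in (Z\cap\Omega)\setminus[Q]$;*
- *(c) for every $z'\in Z'\cap\Omega\cap[C]$, some subset of $E(z')$ of size at most $w$ intersects $E(z)$ for all $z\in(Z\cap\Omega)\setminus[Q]$.*

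*Proof.* Let $R$ be universal. Every point of $[C]\cap\Omega$ lies in a cell of $Q$. Conversely, every cell meets $\Omega$, by Lemma 4.5 with $P=\emptyset$.

Let $R$ be crossing. For (a), take a cell $K\subseteq[C]\cap Z'$ whose core is disjoint from $E(z)$. Lemma 4.5 applies to every $P\subseteq E(z)$ of size at most $2w$. Assertion (b) follows from (5).

For (c), statement (5) shows that $E(z')$ hits the family of the sets $P_z$. Since $z'$ was not discarded, a subset of $E(z')$ of size at most $w$ also hits this family. It remains to recall that $P_z\subseteq E(z)$. ◁

**Lemma 4.7.** *Every line $C$ of the refutation satisfies $\Omega\subseteq[C]$.*

*Proof.* For roles of all three kinds, Lemma 4.6 gives
$$[\exists R.C]\cap\Omega\ne\emptyset\quad\Longrightarrow\quad[C]\cap\Omega\neq\emptyset.\tag{6}$$
We proceed by induction along the refutation, using the notation of Table 1.

*Rules (P) and (N).* The first holds pointwise, and the second follows from (6).

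*Rule (D).* The cases of empty and universal $R$ are immediate. Let $R$ be crossing, and let $z\in\Omega\cap\mathrm{src}(R)$ lie in neither $[\exists R.D_1]$ nor $[\exists R.D_2]$. The premise and Lemma 4.6(b) give
$$\tau(z,C)\le\tau(z,D_1)+\tau(z,D_2)\le2w.$$
By Lemma 4.6(a), $z\notin[\exists R.C]$.

*Rule (I).* For empty $R$ the conclusion is trivially true. For universal $R$, both premise and conclusion say that one of $[C]\cap\Omega$ and $[D]\cap\Omega$ is empty.

Let $R$ be crossing and let $z'\in[D]\cap\Omega\cap\mathrm{src}(R^-)$. The side $Z$ opposite to $z'$ lies in $\mathrm{src}(R)$. By the premise, $[C]\cap Z\cap\Omega$ is disjoint from $[\exists R.D]$. Lemma 4.6(c), applied to $\exists R.D$, gives $\tau(z',C)\le w$. Lemma 4.6(a), applied to $\exists R^-.C$, then gives $z'\notin[\exists R^-.C]$.

*Rules (H) and (T).* We use (F1). If $R$ is empty, there is nothing to prove. If $S$ is universal, both axioms follow from (6) and the first part of Lemma 4.6.

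Otherwise $R$ and $S$ are equivalent crossing roles. By Lemma 4.6(a) and (b), each of $\exists R.C$ and $\exists S.C$ holds at $z\in\Omega$ exactly when $z\in\mathrm{src}(S)$ and $\tau(z,C)>2w$. This gives (H). For (T), the set $[\exists S.C]$ lies within the single side $\mathrm{src}(S)$, by (F2). Hence $\tau(z,\exists S.C)=0$ for all $z\in\Omega\cap\mathrm{src}(R)$, and $\exists R.\exists S.C$ is false throughout $\Omega$. ◁

*Proof of Theorem 3.2(1).* By Lemma 4.5 there is a point $x\in X\cap\Omega$. We show that $x\in[\Phi_n]$. This contradicts Lemma 4.7 for the last line of the refutation.

Clearly $[\Theta]=X\cup Y$. The side $Y$ has empty core, so Lemma 4.5 gives $\tau(x,\Theta)>2w$. By Lemma 4.6(b), $x\in[\exists r.\Theta]$.

Now let $e$ be a pair. If $e\notin E(x)$, then $x\in[\alpha'_e]$. If $e\in E(x)$, then $x\in[\alpha_e]$. In that case the set $\{e\}$ shows that $\tau(x,\neg\beta'_e)\le1$, because $[\neg\beta'_e]\cap Y=Y[e]$. By Lemma 4.6(a), $x\in[\forall r.\beta'_e]$. ◁

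### 4.2 The Upper Bounds

*Proof of Theorem 3.2(2).* We apply the idea of Example 3.1 to blocks of bits. Let $\ell=\min(n,\lceil d/2\rceil)$. Split $A_1,\dots,A_n$ into $\ell$ blocks of at most $\lceil n/\ell\rceil$ names, so that each block has at most $2^{2n/d+1}$ values. Order the values of each block linearly.

Let $B_{j,v}$ be the conjunction of literals saying that block $j$ has value $v$. Put $M_0=\Phi_n$, and for $1\le j<\ell$ put
$$G_{j,v}=\exists r^-.(M_{j-1}\sqcap B_{j,v}),\qquad L_{j,v}=\bigwedge_{v'>v}\neg G_{j,v'},\qquad M_j=M_{j-1}\sqcap\bigvee_v(B_{j,v}\sqcap\forall r.L_{j,v}).$$
The concept $G_{j,v}$ has at most $2j$ nested quantifiers, and $M_j$ has at most $2j+1$.

*Step 1: passing the bits to the successors.* By (R2) and (R1), we derive
$$M_j\sqcap B_{j,v}\to\forall r.(G_{j,v}\sqcap L_{j,v}).\tag{7}$$
For fixed $j$, the concepts $G_{j,v}\sqcap L_{j,v}$ exclude one another propositionally. For $A_i$ in a block $j<\ell$, let $\hat A_i$ be their disjunction over the values $v$ that make $A_i$ true.

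Fix a value $u$ of the last block, and put $N=M_{\ell-1}\sqcap B_{\ell,u}$. For $A_i$ in the last block, let $\hat A_i$ be $\top$ or $\bot$ according to $u$. From (7), (R1) and (N) we obtain, for all $i$,
$$N\sqcap A_i\to\forall r.\hat A_i,\qquad N\sqcap\neg A_i\to\forall r.\neg\hat A_i .$$

*Step 2: refuting $M_{\ell-1}$.* Write $\hat\alpha$ for the result of replacing each $A_i$ by $\hat A_i$ in $\alpha$. By induction on negation normal form, (R1) gives $N\sqcap\alpha'_e\to\forall r.\hat\alpha'_e$ for each pair $e$. Since $N$ implies $\Phi_n$, we get $N\to\forall r.(\hat\alpha'_e\sqcup\beta'_e)$. Adding one pair at a time, we derive $N\to\forall r.\Psi$, where
$$\Psi=\bigwedge_e(\hat\alpha'_e\sqcup\beta'_e).$$

By (2), $\neg\Psi$ is a propositional tautology: read the truth values of the $\hat A_i$ as $x$ and those of the $A_i$ as $y$. Since $N$ implies $\exists r.\Theta$, rule (R3) gives $\neg N$. Doing this for every $u$ yields $\neg M_{\ell-1}$.

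*Step 3: from $\neg M_j$ to $\neg M_{j-1}$.* We derive $\neg(M_{j-1}\sqcap B_{j,v})$ for all $v$, in decreasing order. Suppose this has been done for all $v'>v$. Then (N) gives $\neg G_{j,v'}$ for these $v'$, hence $L_{j,v}$, and hence $\forall r.L_{j,v}$. So $M_{j-1}\sqcap B_{j,v}$ implies $M_j$, which has been refuted. When all values have been treated, we have $\neg M_{j-1}$. Repeating this step ends with $\neg\Phi_n$.

Every line has at most $2\ell-1\le d$ nested quantifiers. Each value of each block contributes $n^{O(1)}$ quantified concepts, which gives the size bound.

Apart from $\neg\Psi$, the propositional steps only combine implications or distinguish the values of one block. Their expansions have length polynomial in $n2^{n/d}$. For $\neg\Psi$, send pigeon $i$ to hole $h_y(v_{i,h_x(u_i)})$. Rearranging parities and distinguishing polynomially many cases shows that $\Psi$ makes this an injection from $m+1$ pigeons to $m$ holes. That statement has an extended Frege refutation of polynomial length [4]. ◁

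*Proof of Theorem 3.2(3).* Let $S$ be a transitive role with $S\equiv r\equiv r^-$, and let $D$ be a Boolean concept. By (R2), (H) and (D), we derive
$$\neg D\sqcap\exists r.\Theta\to\exists r.\exists S.\neg D.$$
By (T) and (H), the right-hand side implies $\exists r.\neg D$. Thus $\exists r.\Theta\sqcap\forall r.D\to D$ has a derivation of depth 2 and constant size.

Taking $D=\beta'_e$ for each pair $e$ gives $\Phi_n\to\bigwedge_e(\alpha'_e\sqcup\beta'_e)$. By (2), the right-hand side is propositionally contradictory. ◁

*Proof of Proposition 3.3.* Suppose a label fixes all the $A_i$. Expand a Boolean concept with exclusive disjunctions depth-first. This creates linearly many nodes and leaves one open branch if the concept is true, and none if it is false. The claim follows by induction: at most one disjunct of a disjunction survives, and the second conjunct of a conjunction is expanded on at most one branch.

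At the root, branch first on the conjuncts of $\Theta$. For each of the $2^n$ assignments $x$, the remaining disjunctions are exclusive. So $n^{O(1)}$ further nodes lead to a single state. Its only successor has the label $\{\Theta\}\cup\{\beta'_e\mid e\in E(x)\}$.

In this successor, branch on $\Theta$ again. By (2), each of the $2^n$ assignments $y$ falsifies some $\beta'_e$ in the label, so its branch closes after $n^{O(1)}$ nodes. No inverse role occurs, and the converse rule is never triggered. ◁

*Proof of Corollary 3.4.* The three logics correspond to the RBoxes $\emptyset$, $\{r\circ r\sqsubseteq r\}$ and $\{r^-\sqsubseteq r\}$. None of them is degenerate. For KB, both $\exists r$ and $\exists r^-$ are read as its single diamond.

Table 1 yields the usual axioms and rules of each logic. Hence every rule of the Frege system has a fixed derivation from its premises in our calculus. Take an extended Frege proof of length $s$ and modal depth $d$, unfold its extension variables, and replace each inference by an instance of the corresponding derivation. The extension axioms become instances of (P). We obtain a refutation of size $O(s)$ and depth $d+O(1)$, to which Theorem 3.2(1) applies.

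Conversely, (N), (D) and (I) have fixed derivations in the Frege system, and extension variables can name the shared subconcepts. Theorem 3.2(2), applied with $d-O(1)$ in place of $d$, gives the upper bound. ◁

## 5 Conclusions

For the concepts $\Phi_n$ and every non-degenerate RBox, we have determined what cuts of a given depth can save, up to polynomial factors and a constant in the exponent. Depth $d$ reduces the size from $2^{\Theta(n)}$ to $2^{\Theta(n/d)}$. Unlike the lower bounds of [8,9], ours allows inverse and symmetric roles in cut formulas. It also shows that a polynomial simulation of substitution in KB, such as the one in [9], must raise the modal depth to at least a fixed positive power of the input length on these formulas.

On this family, neither the analytic cuts of [6,13] nor any other cuts of bounded depth improve on the cut-free tableaux of [12] by more than a polynomial. An exponential saving is possible, but polynomial size requires cuts of depth $\Omega(n/\log n)$, although the input has no nested quantifiers and no inverse roles.

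We have not determined the exact constant in the exponent. We also prove no superpolynomial lower bound for unrestricted depth. By Theorem 3.2(2), such a bound would need other concepts.
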